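\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}

\title{Posterior Self-Consistency and Linear-Time Inference\\ for the Rectangular Bounding Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A self-consistent partition prior extends unchanged when the data domain grows. Its posterior comes with no such guarantee: the observations couple overlapping blocks, distant blocks may then influence one another, and a Markov chain that moves one block at a time may be trapped. We study regression with the Rectangular Bounding Process (RBP) when the data follow the model, with no restriction on the noise level or on the overlap of the boxes. First, we prove that, given the data, the boxes far from a region carry asymptotically no further information about it. This holds exactly at the data densities where the learning curve is continuous, and in dimensions one and two it holds at every density. Second, at all these densities, one run of the RBP birth-and-death sampler, started empty and subject to fixed caps on the boxes, computes local posterior probabilities to any given average accuracy with $O(n)$ proposals for $n$ observations. At the other densities, which are at most countably many, the same is true after discarding an arbitrarily small fraction of the data. Prediction arbitrarily close to the Bayes risk therefore needs only a constant number of local moves per observation, including on streaming data.
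\end{abstract}

\section{Introduction}

Stochastic partition processes describe a function on a product space through a random collection of blocks. They are usually designed to be \emph{self-consistent}: the process on a large domain, restricted to a smaller one, has the law of the process on the smaller one. Fan, Li and Sisson~\cite{rbp} introduced the Rectangular Bounding Process (RBP), a self-consistent prior built from independent, overlapping boxes. They motivated self-consistency by regression on streaming data, where the domain keeps growing, and fitted the model with a Markov chain that adds and removes boxes.

Self-consistency concerns the prior, whereas predictions come from the posterior. Under the posterior, two boxes that share an observation are dependent, and chains of such boxes can cross the whole domain. When the noise is small, this is a strongly interacting system in a random environment. Such systems can have long-range order, and local dynamics can remain in a wrong phase for a time that grows very quickly with the volume. It is thus unclear whether the posterior inherits any of the locality of the prior, and whether the sampler remains useful on a large domain. Scalable inference is the first open challenge in the survey~\cite{survey}.

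We answer both questions for data generated by the model. The hyperparameters are known and arbitrary. The number $\rho$ of observations per unit volume is also arbitrary, and it stays fixed as the domain grows. The number of boxes is then proportional to the sample size $n$, and the posterior does not concentrate on a single function.

We establish three properties. (1) The posterior is self-consistent in an asymptotic sense: local conclusions drawn from a large sub-domain hardly change when the outside data, and even the true outside boxes, are revealed. For $D\le2$ this holds at every $\rho$. In any dimension $D$ it fails only where the learning curve jumps (Theorem~\ref{thm:sc}). (2) The boundary is also forgotten when it is chosen by an adversary who has seen the data (Proposition~\ref{prop:worst}). (3) The sampler of~\cite{rbp}, with caps that do not depend on $n$, recovers local posterior expectations to any fixed average accuracy from a single run of $O(n)$ proposals (Theorem~\ref{thm:main}).

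The main step is (2). The boundary conditions met by a sampler far from equilibrium are not typical ones, so (1) does not apply to them. However, a boundary changes the log-density of the posterior in a cube only by a surface term. The \emph{joint} law of the capped boxes and their data has a finite range of dependence at every noise level, so spatial averages concentrate under it at the speed of the volume. In a large cube the volume dominates, and every boundary behaves like a typical one.

We apply these results to RBP regression trees and to streaming data. To our knowledge, they give the first guarantee for the RBP sampler, and the first linear-time guarantee for MCMC in a stochastic partition model that holds at every noise level.

\section{Related Work}

\subsection{Stochastic Partition Processes}

The Mondrian process~\cite{mondrian} is the standard self-consistent cutting process. Mondrian forests~\cite{forest} use its self-consistency for online learning, but they draw the partitions independently of the responses and so do not compute a posterior over partitions. Posterior inference for the RBP and the other models reviewed in~\cite{survey} relies mostly on MCMC, whose efficiency has been assessed empirically.

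\subsection{Sampling for Bayesian Regression Trees}

Bayesian trees and forests~\cite{bart} have a developed theory of posterior contraction~\cite{rp}, which does not address computation. For a single dyadic tree, Kim and Ro\v{c}kov\'a~\cite{kr} show that mixing can be slow, and give polynomial bounds under conditions on the signal or with modified proposals. Tan et al.~\cite{tan} prove hitting-time lower bounds for additive trees that grow with the sample size. The RBP sampler is a birth-and-death chain of the kind introduced by Geyer and M{\o}ller~\cite{gm}. Volume-independent relaxation bounds for such dynamics are known when the interaction is weak~\cite{bcc}.

\subsection{Correlation Decay in Posterior Distributions}

Rebeschini and van Handel~\cite{rvh} formulated the \emph{conditional mixing} property that appears in Theorem~\ref{thm:sc}. They showed that it can fail in the plane at low noise, even under an independent prior, and proved it in special cases such as monotone fields. The closest algorithmic result is due to El Alaoui and Montanari~\cite{em}. For discrete variables on amenable graphs, they construct a nearly optimal local estimator, provided that a small fraction of the variables is revealed. We reveal no latent variables, we leave no exceptional parameter in the plane, and we analyse a Markov chain that changes one box at a time.

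Several of our tools are borrowed. Proposition~\ref{prop:area} is an area theorem in the sense of coding theory~\cite{area}. The planar argument follows the idea of Aizenman and Wehr~\cite{aw}, with a change of measure like that of Chayes et al.~\cite{ccfs}. The results of~\cite{aw} concern spatial averages, whereas Theorem~\ref{thm:sc} concerns every local probability. The transfer of exponentially likely events from a planted model is familiar from random constraint satisfaction~\cite{aco}. That local dynamics reach local equilibrium goes back to Holley~\cite{holley}; we use the Feynman--Kac argument of Kipnis, Olla and Varadhan~\cite{kov}. Liu et al.~\cite{liu} use local stationarity to prove weak recovery in spiked and block models. Local equilibrium does not in general identify the distribution that has been reached. Proposition~\ref{prop:worst} supplies this identification.

\section{The Posterior of the Rectangular Bounding Process}

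Fix a dimension $D\ge1$, positive numbers $\tau,\lambda,\epsilon_\omega,\sigma,\rho$ and a real number $\mu_\omega$. The regression model on $\mathbb{R}^D$ is generated as follows:
\begin{enumerate}
\item Sample a Poisson process $\boxplus$ of boxes $\Box_k=\prod_d[s_k^{(d)},s_k^{(d)}+l_k^{(d)})$ with weights $\omega_k$, of intensity
\[
\nu=\tau\prod_{d=1}^D\big(\lambda\,ds^{(d)}\cdot\lambda e^{-\lambda l^{(d)}}dl^{(d)}\big)\cdot\mathcal N(\mu_\omega,\epsilon_\omega^2)(d\omega),
\]
and set $f=f_\boxplus=\sum_k\omega_k\mathbf 1_{\Box_k}$.
\item Sample the features $\{x_i\}$ from an independent Poisson process of density $\rho$.
\item Sample the responses $y_i\sim\mathcal N(f(x_i),\sigma^2)$ independently.
\end{enumerate}
Clipping the boxes to $X=[0,L)^D$ gives the process $\mathrm{RBP}(X,\tau,\lambda)$ of~\cite{rbp}, with $\Lambda=\tau(1+\lambda L)^D$ boxes on average. We omit the costs of the boxes, which do not enter the likelihood. The expected sample size in $X$ is $n=\rho L^D$. Constants $C,c>0$ depend only on $D$ and the six parameters, and may change from line to line.

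Write $Y$ for all the data and $Y_B$ for the data in a set $B$. A configuration $\eta$ of boxes has likelihood proportional to $e^{-H_B(\eta)}$, where
\[
H_B(\eta)=\frac1{2\sigma^2}\sum_{x_i\in B}\big(y_i-f_\eta(x_i)\big)^2 .
\]
Let $B_\ell=[-\ell,\ell)^D$ and $B_\ell(x)=x+B_\ell$. The \emph{boundary} $\Gamma_B$ of a cube $B$ consists of the boxes that meet $B$ without being contained in it. Let $\G_B$ be the $\sigma$-field generated by $Y$ and by all boxes not contained in $B$. The boxes contained in $B$ are independent of the others and do not affect the data outside $B$. Hence
\begin{equation}\label{eq:markov}
\E[\psi\mid\G_B]=\E[\psi\mid Y_B,\Gamma_B]
\end{equation}
for every bounded function $\psi$ of the restriction of $\boxplus$ to $B$. We always use the versions of $\E[\psi\mid Y_B]$ and $\E[\psi\mid Y_B,\Gamma_B]$ given by Bayes' formula. They are defined for every finite data set, and as functions of their arguments they do not depend on $\rho$.

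\subsection{Information Across a Boundary}

Let $p_x\in L^2(\mathbb R)$ be the density of $\mathcal N(f(x),\sigma^2)$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$. The effect of the boundary on the predictive density at $x\in B$ is
\[
Z_B(x)=\E[p_x\mid Y_B,\Gamma_B]-\E[p_x\mid Y_B].
\]
We measure it at the centre of a cube and on average over the cube:
\[
\gamma_\ell(\rho)=\E_\rho\|Z_{B_\ell}(0)\|^2,\qquad W_\ell=\frac1{|B_\ell|}\int_{B_\ell}\|Z_{B_\ell}(x)\|^2dx .
\]

\begin{proposition}\label{prop:area}
Let $C_0=D\tau(\mu_\omega^2+\epsilon_\omega^2)/(\lambda\sigma^3)$. For all $\ell,\bar\rho>0$,
\[
\int_0^{\bar\rho}\gamma_{2\ell}(\rho)\,d\rho\le\int_0^{\bar\rho}\E_\rho W_\ell\,d\rho\le\frac{C_0\bar\rho}{\ell}.
\]
Moreover, $\gamma_\ell(\rho)$ is nonincreasing in $\ell$, and it is $O(\ell^{-1}\log^2\ell)$ for almost every $\rho$.
\end{proposition}

Each new observation whose prediction depends on the boundary reveals something about that boundary. The total amount that can be revealed is of the order of the surface of the cube.

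\subsection{The Learning Curve}

The Bayes risk $\M(\rho)=\E_\rho\|p_0-\E[p_0\mid Y]\|^2$ is nonincreasing in $\rho$. We call it the \emph{learning curve}, and we call $\rho$ \emph{regular} if $\M$ is continuous at $\rho$. All but countably many densities are regular.

\begin{proposition}\label{prop:curve}
The learning curve has the following properties:
\begin{enumerate}
\item It is left-continuous, and $\lim_{\ell\to\infty}\gamma_\ell(\rho)=\M(\rho)-\M(\rho+)$ for every $\rho>0$.
\item If $D\le2$, every $\rho>0$ is regular.
\end{enumerate}
\end{proposition}

The first part says that an infinitely distant boundary is worth exactly as much as an infinitesimal increase in the data density. For the second part, a jump would have to be completed, in a cube of side $2\ell$, within a density interval of length $O(1/\ell)$. In the plane, the data in the cube cannot reliably distinguish densities that close.

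\subsection{Posterior Self-Consistency}

A \emph{local statistic of radius $a\ge1$} is a measurable function $\psi$, with values in $[0,1]$, of the restriction of $\boxplus$ to $B_a$. Examples are the indicator that two given points share a box, and the indicator that $f(0)$ exceeds a threshold. For $R\ge a$ put
\[
\beta_\psi(R)=\E\big|\E[\psi\mid Y_{B_R},\Gamma_{B_R}]-\E[\psi\mid Y_{B_R}]\big| .
\]
By \eqref{eq:markov} and Jensen's inequality, every domain $X\supset B_R$, bounded or not, satisfies
\begin{equation}\label{eq:extend}
\E\big|\E[\psi\mid Y_X]-\E[\psi\mid Y_{B_R}]\big|\le\beta_\psi(R).
\end{equation}
The left side of \eqref{eq:extend} tends to zero by martingale convergence alone. Computation requires the stronger statement $\beta_\psi(R)\to0$, because a sampler conditions on the surrounding \emph{boxes} as well as on the data.

\begin{theorem}\label{thm:sc}
The identity $\bigcap_\ell\G_{B_\ell}=\sigma(Y)$ holds up to null sets if and only if $\rho$ is regular. In that case $\beta_\psi(R)\to0$ as $R\to\infty$ for every local statistic $\psi$. In particular, for $D\le2$ both conclusions hold for all values of the parameters.
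\end{theorem}

\section{Application to Regression Trees}

\subsection{Sampling for the RBP-Regression Tree}

Let $X=[0,L)^D$ with $L$ an integer, and fix an integer \emph{cap} $R$. A \emph{cell} is a cube $v+[0,1)^D$ with $v\in\mathbb Z^D$, and the \emph{anchor} of a box is its lower corner. A box is \emph{small} if its sides and the absolute value of its weight are at most $R$. A configuration is \emph{admissible} if all its boxes are small and no cell holds more than $R$ anchors. Let $\pi$ be the posterior of $\mathrm{RBP}(X,\tau,\lambda)$ given $Y_X$, conditioned on admissibility.

The sampler $(\eta_u)_{u\ge0}$ runs in continuous time from $\eta_0=\emptyset$. From a state $\eta$ with $K$ boxes it makes the following moves.

\paragraph{Add a box:} At rate $\Lambda$, draw a weighted box $z$ from the prior on $X$. If $\eta\cup z$ is admissible, accept it with probability $\min\{1,\frac{\Lambda}{K+1}e^{H_X(\eta)-H_X(\eta\cup z)}\}$.

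\paragraph{Remove a box:} At rate $\Lambda$, and if $K>0$, choose $z\in\eta$ uniformly. Remove it with probability $\min\{1,\frac K\Lambda e^{H_X(\eta)-H_X(\eta\setminus z)}\}$.

\paragraph{Other moves:} Optionally, at any finite constant rate, apply any Markov kernel that preserves $\pi$.

\medskip
The first two moves are those of~\cite{rbp}, with inadmissible proposals rejected, and together they are reversible with respect to $\pi$. The third allows the updates of weights and positions in~\cite{rbp}, with the same rejection rule. The chain makes $2\Lambda t$ proposals of the first two kinds on average up to time $t$. Each involves at most the observations inside one small box.

\subsection{Arbitrary Boundaries}

Let $\psi_v$ be the translate of a local statistic $\psi$ to $v\in\mathbb Z^D$, and let $m_v=\E[\psi_v\mid Y_{B_R(v)}]$. A \emph{tile} is a cube $Q\subset X$ of side $r=R^{3D+7}$ that is a union of cells and lies at distance at least $r$ from $\partial X$. Let $Q^-$ and $Q^+$ be the cubes obtained from $Q$ by removing and by adding a layer of width $R$. Put
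\[
I_Q=\{v\in\mathbb Z^D:B_R(v)\subset Q^-\},\qquad N=|I_Q|=(r-4R+1)^D.
\]
Write $\pi_Q^\zeta$ for the conditional law under $\pi$ of the boxes anchored in $Q$, given that the other boxes form the admissible configuration $\zeta$.

\begin{proposition}\label{prop:worst}
Let $\psi$ have radius $a$, and let $R\ge\max(a,C)$. For each tile $Q$ there is a measurable function $e_Q\ge0$ of the data such that
\[
\sup_\zeta\frac1N\sum_{v\in I_Q}\big|\pi_Q^\zeta(\psi_v)-m_v\big|\le e_Q,\qquad \E\,e_Q\le\beta_\psi(R)+\frac CR .
\]
\end{proposition}

The supremum is taken after the data are drawn. It therefore covers whatever the sampler has placed outside the tile.

\subsection{Linear-Time Inference}

The output of the sampler is the ergodic average $\hat\psi_v=t^{-1}\int_0^t\psi_v(\eta_u)\,du$. We compare it with the exact posterior expectation, which involves no caps. Below, $\sum_v$ runs over the $v\in\mathbb Z^D$ with $B_a(v)\subset X$, and expectations include the randomness of the sampler.

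\begin{theorem}\label{thm:main}
Let $\psi$ be a local statistic of radius $a$, and let $R\ge\max(a,C)$. For all $L\ge R^{3D+8}$ and all $t\ge\exp(R^{3(D+1)(D+2)})$,
\begin{equation}\label{eq:main}
\frac1{L^D}\sum_v\E\big|\hat\psi_v-\E[\psi_v\mid Y_X]\big|\le2\beta_\psi(R)+\frac CR .
\end{equation}
\end{theorem}

Neither $R$ nor $t$ depends on $L$. To predict, we use $\hat f(x)=t^{-1}\int_0^t[f_{\eta_u}(x)]_b\,du$, where $[\,\cdot\,]_b$ denotes clipping to $[-b,b]$.

\begin{corollary}\label{cor:opt}
Fix any $D$, any values of the parameters, a local statistic $\psi$ and $\varepsilon>0$. There are $q\in(1-\varepsilon,1]$ and $R,t,b,L_0$ with the following property. Keep each observation independently with probability $q$, and run the sampler on these data for time $t$, which takes $O(n)$ proposals. Then for every $L\ge L_0$ the left side of \eqref{eq:main} is at most $\varepsilon$, and
\[
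\frac1{L^D}\int_X\E\big(\hat f(x)-f(x)\big)^2dx\le\frac1{L^D}\int_X\E\big(\E[f(x)\mid Y_X]-f(x)\big)^2dx+\varepsilon .
\]
In both statements $Y_X$ is the full data set. If $\rho$ is regular, and in particular if $D\le2$, one can take $q=1$.
\end{corollary}

For predictive probabilities the dependence on the accuracy can be bounded. If $\psi=\int_Sp_0(y)\,dy$ for a bounded interval $S$, then $\beta_\psi(R)\le(|S|\gamma_R)^{1/2}$ by Cauchy--Schwarz. By Proposition~\ref{prop:area}, for almost every $\rho$ the error in \eqref{eq:main} is at most $\varepsilon$ at a time $t=\exp(\varepsilon^{-O(1)})$.

\section{Application to Streaming Data}

Suppose that the domain grows through a deterministic sequence $X_1\subset X_2\subset\cdots$. Divide $\mathbb R^D$ into cubes of the fixed side $L=R^{3D+8}$. When a cube has been completely observed, run the sampler on that cube alone, store the output and never revise it. This takes a constant number of proposals per observation on average. The stored values stay close to all later posteriors simultaneously.

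\begin{corollary}\label{cor:stream}
Let $X$ be one of these cubes, and let $\psi,R,t$ be as in Theorem~\ref{thm:main}. Then
\[
\frac1{L^D}\sum_v\E\sup_{j:\,X_j\supset X}\big|\hat\psi_v-\E[\psi_v\mid Y_{X_j}]\big|\le4\sqrt{\beta_\psi(R)}+\frac CR .
\]
\end{corollary}

\section{Conclusion}

The posterior of the RBP inherits an asymptotic form of the self-consistency of its prior, and a capped birth-and-death sampler computes its local expectations with linearly many proposals. No condition on the noise or on the overlap is needed.

The results have limits. They assume data from the model, with known hyperparameters including $\sigma$. They control local expectations on average over the domain, and do not bound the mixing time of the whole configuration. The constant in $O(n)$ is far too large to guide practice, and the proof uses the caps. We do not know whether irregular densities exist for the RBP when $D\ge3$.

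\appendix

\section{Proof for Proposition~\ref{prop:area} (Information Across a Boundary)}

Let $B=B_\ell$. Let $i_k$ be the mutual information between $\Gamma_B$ and $k$ observations at independent uniform points of $B$. By the chain rule, $i_{k+1}-i_k$ is the conditional mutual information between $\Gamma_B$ and one further observation. It lies between $0$ and $\Var f(0)/(2\sigma^2)$. The number of observations in $B$ is Poisson with mean $\rho|B|$ and is independent of $\boxplus$. Thus $I(\Gamma_B;Y_B)$ is a Poisson average of the $i_k$, and termwise differentiation gives
\[
\frac d{d\rho}I(\Gamma_B;Y_B)=\int_B\E_\rho\KL\big(\E[p_x\mid Y_B,\Gamma_B]\,\big\|\,\E[p_x\mid Y_B]\big)\,dx .
\]
Two probability densities $p,p'$ bounded by $(\sqrt{2\pi}\sigma)^{-1}$ satisfy
\[
\|p-p'\|^2\le\frac4{\sqrt{2\pi}\sigma}\int(\sqrt p-\sqrt{p'})^2\le\frac2\sigma\KL(p\,\|\,p').
\]
The derivative is therefore at least $\frac\sigma2|B|\,\E_\rho W_\ell$.

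For an upper bound, let $f_\Gamma$ be the contribution of $\Gamma_B$ to $f$. The boxes contained in $B$ are independent of $\Gamma_B$, so conditioning on them can only increase the mutual information. After subtracting them, we observe $f_\Gamma$ in Gaussian noise. Comparison with Gaussian responses of mean $\E f_\Gamma$ gives
\[
I(\Gamma_B;Y_B)\le\frac\rho{2\sigma^2}\int_B\Var f_\Gamma(x)\,dx .
\]
The boxes containing $x$ have $\nu$-mass $\tau$, and their $2D$ extents from $x$ are independent exponentials of rate $\lambda$. Hence
\[
\Var f_\Gamma(x)\le\tau(\mu_\omega^2+\epsilon_\omega^2)\sum_d\big(e^{-\lambda(\ell-x^{(d)})}+e^{-\lambda(\ell+x^{(d)})}\big).
\]
Integration over $B$ gives $I(\Gamma_B;Y_B)\le\frac\sigma2|B|\,C_0\rho/\ell$. This proves the bound on $\int\E_\rho W_\ell\,d\rho$.

For cubes with $x\in B'\subset B$ we have $\sigma(Y_{B'})\subset\sigma(Y_B)\subset\G_B\subset\G_{B'}$. By \eqref{eq:markov} and the orthogonality of martingale increments,
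\begin{equation}\label{eq:orth}
\E\|Z_{B'}(x)-Z_B(x)\|^2=\E\|Z_{B'}(x)\|^2-\E\|Z_B(x)\|^2 .
\end{equation}
So $\gamma_\ell$ is nonincreasing. Since $B_\ell\subset B_{2\ell}(x)$ for $x\in B_\ell$, stationarity also gives $\gamma_{2\ell}\le\E W_\ell$. Finally, $\sum_{k\ge1}2^kk^{-2}\gamma_{2^k}(\rho)$ is locally integrable in $\rho$, hence finite almost everywhere. Together with monotonicity in $\ell$, this gives the stated rate. \qed

\section{Proof for Proposition~\ref{prop:curve} (The Learning Curve)}

\paragraph{Proposition 2.1: The size of a jump.}
Put
\[
\M_\ell(\rho)=\E_\rho\|p_0-\E[p_0\mid Y_{B_\ell}]\|^2,\qquad \M^*_\ell(\rho)=\E_\rho\|p_0-\E[p_0\mid Y_{B_\ell},\Gamma_{B_\ell}]\|^2 .
\]
Then $\gamma_\ell=\M_\ell-\M_\ell^*$. Both risks are Poisson averages of bounded nonincreasing sequences, so they are continuous and nonincreasing in $\rho$. As $\ell\to\infty$, $\M_\ell$ decreases to $\M$. By \eqref{eq:markov}, $\M_\ell^*$ increases to a limit $\M^*$. Thus $\M$ is nonincreasing and upper semicontinuous, hence left-continuous. Likewise $\M^*$ is nonincreasing and lower semicontinuous, hence right-continuous. By Proposition~\ref{prop:area}, $\M=\M^*$ almost everywhere. It follows that $\M^*(\rho)=\M(\rho+)$ for every $\rho$.

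\paragraph{Proposition 2.2: No jumps for $D\le2$.}
Fix $\rho$ and let $\gamma=\lim_\ell\gamma_\ell(\rho)$. We first show that $W_\ell\to\gamma$ in $L^2(\Prob_\rho)$. All the norms $\|Z_B(x)\|$ are bounded by $C$. If $B_k(x)\subset B_\ell$, then \eqref{eq:orth} gives
\begin{equation}\label{eq:localise}
\E_\rho\big|\|Z_{B_\ell}(x)\|^2-\|Z_{B_k(x)}(x)\|^2\big|\le C\sqrt{\gamma_k(\rho)-\gamma}.
\end{equation}
For fixed $k$, the field $x\mapsto\|Z_{B_k(x)}(x)\|^2$ is bounded and stationary, with mean $\gamma_k(\rho)$. Its covariance tends to zero at large distances. Indeed, for two disjoint cubes, deleting the boxes that meet both (and recomputing the responses) makes the two values independent. The probability that such a box exists tends to zero with the distance. Hence the average of this field over $B_\ell$ converges to $\gamma_k(\rho)$ in $L^2$. Let $\ell\to\infty$ and then $k\to\infty$. By \eqref{eq:localise}, $W_\ell\to\gamma$ in $L^1$, and by boundedness also in $L^2$.

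Now fix $A>0$, and let $\ell\ge1$ and $\rho'\in[\rho,\rho+A/\ell]$. The likelihood ratio of $(\boxplus,Y_{B_\ell})$ under $\rho'$ against $\rho$ is that of the Poisson number of observations. Since $D\le2$, its second moment is
\[
\exp\big((\rho'-\rho)^2|B_\ell|/\rho\big)\le e^{4A^2/\rho}.
\]
The function $W_\ell$ of $(\boxplus,Y_{B_\ell})$ does not depend on the density. By Cauchy--Schwarz, $\E_{\rho'}|W_\ell-\gamma|\to0$ uniformly over these $\rho'$. Proposition~\ref{prop:area} then yields
\[
\frac A\ell\,(\gamma-o(1))\le\int_\rho^{\rho+A/\ell}\E_{\rho'}W_\ell\,d\rho'\le\frac{C_0(\rho+A/\ell)}\ell .
\]
Thus $A\gamma\le C_0\rho$ for every $A$, and $\gamma=0$. By the first part, $\rho$ is regular. \qed

\section{Proof for Theorem~\ref{thm:sc} (Posterior Self-Consistency)}

Write $\G_\infty=\bigcap_\ell\G_{B_\ell}$. Suppose that $\G_\infty=\sigma(Y)$ up to null sets. Then \eqref{eq:markov} and the forward and backward martingale theorems give $\beta_\psi(R)\to0$ and $\gamma_\ell(\rho)\to0$. By Proposition~\ref{prop:curve}, $\rho$ is regular. For the converse, assume that $\rho$ is regular, so that $\gamma_\ell(\rho)\to0$.

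\paragraph{One new response.}
Let $d_\ell(x;Y)$ be the $L^1(\mathbb R)$ norm of $Z_{B_\ell}(x)$; it also depends on $\Gamma_{B_\ell}$. Let $y$ denote a fresh response at $x$. For every $b>0$,
\[
\E\,d_\ell(x;Y)\le\sqrt{2b}\;\E\|Z_{B_\ell}(x)\|+2\Prob(|y|>b).
\]
Hence, for any fixed cube $B$, $\int_Bd_\ell(x;Y)\,dx\to0$ in probability.

\paragraph{Several new responses.}
Draw $x'_1,\dots,x'_k$ independently and uniformly from $B$, with fresh responses $y'_1,\dots,y'_k$. Let $Y^{(j)}$ be $Y$ together with the first $j$ new pairs, without labels. Let $n_B$ denote the number of observations in $B$. The law of $(\boxplus,Y^{(j)})$ has density
\[
n_B(n_B-1)\cdots(n_B-j+1)/(\rho|B|)^j
\]
with respect to that of $(\boxplus,Y)$. Convergence in probability is preserved by absolute continuity, and $d_\ell\le2$. So $\E\,d_\ell(x'_{j+1};Y^{(j)})\to0$ for each $j<k$.

Take $B_\ell\supset B$. Given the new features, consider the joint predictive densities of $(y'_1,\dots,y'_k)$ with and without $\Gamma_{B_\ell}$. Each is the product of the corresponding one-point predictive densities based on $Y^{(0)},\dots,Y^{(k-1)}$. Telescoping, with the earlier responses integrated under the density that uses $\Gamma_{B_\ell}$, bounds their expected $L^1$ distance by
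\[
\sum_{j<k}\E\,d_\ell(x'_{j+1};Y^{(j)})\longrightarrow0 .
\]
Integrate both densities against $\exp(\mathrm i\sum_j\alpha_jy'_j)$, for $\alpha\in\mathbb R^k$, and divide by the nonzero characteristic function of the noise. With $\chi_x=\exp(\mathrm i\sum_j\alpha_jf(x_j))$, martingale convergence gives
\[
\int_{B^k}\E\big|\E[\chi_x\mid\G_\infty]-\E[\chi_x\mid Y]\big|\,dx_1\cdots dx_k=0 .
\]
The integrand is continuous, because $f$ is continuous in probability. It therefore vanishes everywhere. The cube $B$ was arbitrary, and the variables $\chi_x$ span a dense subspace of $L^1(\sigma(f))$. Hence
\begin{equation}\label{eq:tail}
\E[\xi\mid\G_\infty]=\E[\xi\mid Y]
\end{equation}
for every bounded $\sigma(f)$-measurable $\xi$.

\paragraph{From the function to the boxes.}
The distributional derivative $\partial_1\cdots\partial_Df$ is a sum of point masses $\pm\omega_k$ at the corners of the boxes, with sign $+$ at each anchor. Almost surely no two boxes share a corner, and the numbers $|\omega_k|$ are distinct and nonzero. Grouping the masses by absolute value then recovers $\boxplus$. Since $f$ is determined by its values on $\mathbb Q^D$, the Borel map $\boxplus\mapsto f|_{\mathbb Q^D}$ is injective on a Borel set of full measure. Its inverse there is measurable by the Lusin--Souslin theorem.

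So \eqref{eq:tail} holds for all bounded functions of $\boxplus$. As $\sigma(Y)\subset\G_\infty$, it holds for their products with bounded functions of $Y$. By the monotone class theorem it holds for all bounded functions of $(\boxplus,Y)$. Applying it to indicators of events in $\G_\infty$ completes the proof. \qed

\section{Proof for Proposition~\ref{prop:worst} (Arbitrary Boundaries)}

Every admissible configuration satisfies $|f_\eta|\le F:=R^2(R+1)^D$. Put
\[
S_Q=\sum_{x_i\in Q^+\setminus Q^-}\frac{(|y_i|+F)^2}{2\sigma^2},\qquad U_Q=\sum_{x_i\in Q^+}\frac{(|y_i|+F)^2}{2\sigma^2}.
\]
Then
\begin{equation}\label{eq:SU}
\E S_Q\le CR^{2D+5}r^{D-1},\qquad\E U_Q\le CR^{2D+4}r^D .
\end{equation}

\paragraph{A model with finite range.}
Construct $\boxplus'$ from $\boxplus$ cell by cell. If the boxes anchored in a cell form an admissible configuration, keep them. Otherwise redraw them from their law conditioned on admissibility. The cells of $\boxplus'$ are independent, each with this conditioned law. Let $\Prob'$ be the regression model with prior $\boxplus'$ and with data generated from $f'=f_{\boxplus'}$.

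The boxes meeting $B_R(v)$ are the same in $\boxplus$ and $\boxplus'$, unless a cell in $B_{2R}(v)$ was redrawn or a box of $\boxplus$ that is not small meets $B_R(v)$. By the exponential, Gaussian and Poisson tails, this has probability $\delta\le Ce^{-cR}$. Since $\E f(x)^4\le C$ and $|f'|\le F$, Cauchy--Schwarz gives $\E(f(x)-f'(x))^2\le Ce^{-cR}$. Let $P$ and $P'$ be the laws of $Y_{Q^-}$ in the two models. Conditioning on $(\boxplus,\boxplus')$ and using the convexity of relative entropy, we get
\begin{equation}\label{eq:kl}
\KL(P\,\|\,P')\le\frac\rho{2\sigma^2}\int_{Q^-}\E(f-f')^2\le Cr^De^{-cR}.
\end{equation}

\paragraph{A local measure of boundary influence.}
For $v\in I_Q$ and $B=B_R(v)$, define
\[
w_v=\E'[\psi_v\mid Y_B,\Gamma_B],\qquad\varphi_v=|w_v-m_v|\in[0,1],\qquad\Phi=\frac1N\sum_{v\in I_Q}\varphi_v .
\]
Here $m_v$ is still the function of $Y_B$ defined by the uncapped model. A small box that meets $Q^-$ is anchored in $Q$. So $\Phi$ is a function of $Y_{Q^-}$ and of the boxes anchored in $Q$.

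The laws of $(\psi_v,Y_B,\Gamma_B)$ under $\Prob$ and $\Prob'$ are within $\delta$ in total variation. Taking suprema over measurable $h=h(Y_B,\Gamma_B)$ with $|h|\le1$, we obtain
\[
\E'\varphi_v=\sup_h\E'[h(\psi_v-m_v)]\le\sup_h\E[h(\psi_v-m_v)]+2\delta=\beta_\psi(R)+2\delta .
\]
Under $\Prob'$, the variable $\varphi_v$ depends only on the boxes anchored in $B_{2R}(v)$ and on the features and noise in that cube. The residues modulo $4R$ therefore split the $\varphi_v$ into $(4R)^D$ classes, each consisting of independent variables. Apply H\"older's inequality across the classes and Hoeffding's lemma within each. For $\theta>0$ this gives
\begin{equation}\label{eq:conc}
\log\E'e^{\theta\Phi}\le\theta\big(\beta_\psi(R)+2\delta\big)+\frac{\theta^2(4R)^D}{8N}.
\end{equation}

\paragraph{Transfer to every boundary.}
Let $\pi_Q^\circ$ be the posterior under $\Prob'$ of the boxes anchored in $Q$, given $Y_{Q^-}$. With respect to the prior of these boxes under $\Prob'$, the laws $\pi_Q^\circ$ and $\pi_Q^\zeta$ have densities proportional to $e^{-H_{Q^-}(\eta)}$ and $e^{-H_{Q^+}(\eta\cup\zeta)}$. No box of $\zeta$ meets $Q^-$, so
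\[
0\le H_{Q^+}(\eta\cup\zeta)-H_{Q^-}(\eta)\le S_Q .
\]
It follows that $\pi_Q^\zeta\le e^{S_Q}\pi_Q^\circ$ for every $\zeta$.

Under $\pi_Q^\zeta$, condition on all boxes not contained in $B=B_R(v)$. The remaining boxes have the Poisson law, restricted by admissibility and reweighted by $e^{-H_B}$. As $B$ is a union of cells, this conditional law depends only on $(Y_B,\Gamma_B)$, and it is the same as under $\Prob'$. Hence $\pi_Q^\zeta(\psi_v)=\pi_Q^\zeta(w_v)$. By Jensen's inequality,
\[
\frac1N\sum_{v\in I_Q}|\pi_Q^\zeta(\psi_v)-m_v|\le\pi_Q^\zeta(\Phi)\le\frac1\theta\log\pi_Q^\zeta(e^{\theta\Phi})\le e_Q:=\frac{S_Q+\log\pi_Q^\circ(e^{\theta\Phi})}\theta .
\]
The quantity $e_Q$ is nonnegative and does not involve $\zeta$. Apply the entropy inequality $P(h)\le\KL(P\|P')+\log P'(e^h)$ to $h=\log\pi_Q^\circ(e^{\theta\Phi})$. Since $\pi_Q^\circ$ is the posterior under $\Prob'$, this gives
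\[
\E\log\pi_Q^\circ(e^{\theta\Phi})\le\KL(P\,\|\,P')+\log\E'e^{\theta\Phi}.
\]
Choose $\theta=r^D/R^{D+1}$. By \eqref{eq:SU}, \eqref{eq:kl} and \eqref{eq:conc},
\[
\E\,e_Q\le\frac{CR^{3D+6}}r+CR^{D+1}e^{-cR}+\beta_\psi(R)+2\delta+\frac{4^Dr^D}{8NR}\le\beta_\psi(R)+\frac CR .
\]
This completes the proof. \qed

\section{Proof for Theorem~\ref{thm:main} (Linear-Time Inference)}

Use the disjoint tiles $r(j+[0,1)^D)$ with $j\in\{1,\dots,\lfloor L/r\rfloor-2\}^D$. Since $L\ge Rr$, their sets $I_Q$ contain at least $(1-C/R)L^D$ points in total. The data are fixed until the last step.

\paragraph{A Poincar\'e inequality in one tile.}
Let $\nu_Q$ be the restriction of $\nu$ to the small boxes anchored in $Q$. None of these boxes is clipped by $X$, and their mass is $\bar\nu\le\tau\lambda^Dr^D$. Fix $\zeta$ and write $H(\eta)=H_{Q^+}(\eta\cup\zeta)\in[0,U_Q]$. On admissible configurations, $\pi_Q^\zeta$ has density $e^{-H}/\mathcal Z$ with respect to $\sum_k\nu_Q^{\otimes k}/k!$, where $e^{-U_Q}\le\mathcal Z\le e^{\bar\nu}$. For bounded $g$ define
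\[
\mathcal E_Q^\zeta(g)=\iint_{\eta\cup z\text{ admissible}}\min\{1,e^{H(\eta)-H(\eta\cup z)}\}\big(g(\eta\cup z)-g(\eta)\big)^2\,\nu_Q(dz)\,\pi_Q^\zeta(d\eta).
\]
Let $J_j$ be the integral of $(g(z_1,\dots,z_{j+1})-g(z_1,\dots,z_j))^2$ with respect to $\nu_Q^{\otimes(j+1)}$ over admissible tuples. Then
\[
\mathcal E_Q^\zeta(g)\ge e^{-U_Q-\bar\nu}\sum_{j\ge0}\frac{J_j}{j!}.
\]
Subsets of admissible configurations are admissible. Writing $g(\eta)-g(\emptyset)$ as a telescoping sum and applying Cauchy--Schwarz gives
\[
\Var_{\pi_Q^\zeta}(g)\le\pi_Q^\zeta\big((g-g(\emptyset))^2\big)\le e^{U_Q}\sum_{k\ge1}\frac k{k!}\sum_{j<k}J_j\,\bar\nu^{\,k-1-j}\le e^{U_Q+\bar\nu}\sum_{j\ge0}\frac{J_j}{j!},
\]
where we used $(k-1)!\ge j!\,(k-1-j)!$. Therefore
\begin{equation}\label{eq:poincare}
\Var_{\pi_Q^\zeta}(g)\le e^{2U_Q+2\bar\nu}\,\mathcal E_Q^\zeta(g).
\end{equation}

\paragraph{An inequality on the whole domain.}
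Let $\mathcal L$ be the generator of the sampler, and let $\mathcal E(g)=-\pi(g\mathcal Lg)$. Since $\pi$ is invariant, $\mathcal E(g)$ is half the integral of the squared jump of $g$ against the stationary jump rates. This does not require reversibility. An admissible addition has $K+1\le RL^D$, and $\Lambda\ge\tau\lambda^DL^D$. Keep only the additions with anchors in the tiles, and put $c_R=\min\{1,\tau\lambda^D/R\}$. Then
\begin{equation}\label{eq:dirichlet}
\mathcal E(g)\ge\frac{c_R}2\sum_Q\pi\big(\mathcal E_Q^\zeta(g)\big),
\end{equation}
where $\pi$ on the right averages over $\zeta$.

Let $\bar U=R\,\E U_Q$, and call a tile \emph{good} if $U_Q\le\bar U$. For signs $\kappa=(\kappa_v)$ put
\[
G_Q=\frac1N\sum_{v\in I_Q}\kappa_v(\psi_v-m_v).
\]
Then $|G_Q|\le1$, and $\bar G:=\pi_Q^\zeta(G_Q)\le e_Q$ by Proposition~\ref{prop:worst}. With $\bar g=\pi_Q^\zeta(g)$,
\begin{align*}
\pi_Q^\zeta\big(g^2(G_Q-\bar G)\big)&=\pi_Q^\zeta\big((g-\bar g)(g+\bar g)(G_Q-\bar G)\big)\\
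&\le4\big(\Var_{\pi_Q^\zeta}(g)\,\pi_Q^\zeta(g^2)\big)^{1/2}\le\frac1R\,\pi_Q^\zeta(g^2)+4R\Var_{\pi_Q^\zeta}(g).
\end{align*}
Define
\[
T=\frac{8R}{c_R}\,e^{2\bar U+2\bar\nu},\qquad V_\kappa=\frac1T\sum_{Q\text{ good}}\Big(G_Q-e_Q-\frac1R\Big).
\]
Average the last inequality over $\zeta$ and sum over the good tiles. By \eqref{eq:poincare} and \eqref{eq:dirichlet},
\begin{equation}\label{eq:static}
\pi(V_\kappa\,g^2)\le\mathcal E(g)\qquad\text{for all bounded $g$ and all $\kappa$.}
\end{equation}

\paragraph{A single run.}
Let $g_t(\eta)$ be the expectation of $\exp\int_0^tV_\kappa(\eta_u)\,du$ for the chain started at $\eta$. The generator and $V_\kappa$ are bounded, and the Feynman--Kac formula gives $\partial_tg_t=(\mathcal L+V_\kappa)g_t$ with $g_0=1$. By \eqref{eq:static},
\[
\frac d{dt}\pi(g_t^2)=2\big(\pi(V_\kappa g_t^2)-\mathcal E(g_t)\big)\le0 .
\]
Thus $\pi(g_t)\le1$. The empty configuration has mass $\pi(\{\emptyset\})\ge e^{-\Lambda-H_X(\emptyset)}$, so $g_t(\emptyset)\le e^{\Lambda+H_X(\emptyset)}$. There are at most $2^{L^D}$ sign vectors. Summing over them and using Jensen's inequality, we find
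\[
\E\Big[\max_\kappa\int_0^tV_\kappa(\eta_u)\,du\;\Big|\;Y\Big]\le L^D\log2+\Lambda+H_X(\emptyset).
\]
The maximum inside this expectation equals
\[
\frac tT\sum_{Q\text{ good}}\Big(\frac1N\sum_{v\in I_Q}|\hat\psi_v-m_v|-e_Q-\frac1R\Big).
\]

\paragraph{Averaging over the data.}
We have $\Lambda+\E H_X(\emptyset)\le CL^D$. By Markov's inequality, a tile fails to be good with probability at most $1/R$, and always $|\hat\psi_v-m_v|\le1$. With Proposition~\ref{prop:worst}, we obtain
\[
\frac1{L^D}\sum_Q\sum_{v\in I_Q}\E|\hat\psi_v-m_v|\le\beta_\psi(R)+\frac CR+\frac{CNT}t .
\]
By \eqref{eq:SU}, $\log(NT)\le CR^{3D^2+9D+5}$, while $\log t\ge R^{3D^2+9D+6}$. So the last term is at most $1/R$ when $R\ge C$. By \eqref{eq:extend}, replacing $m_v$ by $\E[\psi_v\mid Y_X]$ costs at most a further $\beta_\psi(R)$. The points $v$ outside the sets $I_Q$ contribute at most $C/R$. This proves \eqref{eq:main}. \qed

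\section{Proofs for Corollaries~\ref{cor:opt} and~\ref{cor:stream}}

\paragraph{Corollary~\ref{cor:opt}: Regular densities.}
Take $q=1$. The first assertion follows from Theorems~\ref{thm:sc} and~\ref{thm:main}. Given the data, the output $\hat f$ is independent of $\boxplus$. Its excess risk at $x$ is therefore $\E(\hat f(x)-\E[f(x)\mid Y_X])^2$.

Choose $b$ with $\E(f(0)-[f(0)]_b)^2\le\varepsilon/4$. For $x\in[0,1)^D$, apply Theorem~\ref{thm:main} to the statistic $\psi^x=([f(x)]_b+b)/(2b)$ of radius $1$. Integrating over $x$ gives
\[
\frac1{L^D}\int_X\E\big(\hat f(x)-\E[[f(x)]_b\mid Y_X]\big)^2dx\le4b^2\Big(2\int_{[0,1)^D}\beta_{\psi^x}(R)\,dx+\frac CR\Big).
\]
The right side is at most $\varepsilon/4$ for large $R$, by Theorem~\ref{thm:sc} and dominated convergence. The triangle inequality in $L^2$ then bounds the average excess risk by $\varepsilon$.

\paragraph{Corollary~\ref{cor:opt}: The remaining densities.}
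Attach independent uniform marks in $(0,1)$ to the observations, and let $Y^q$ be the data with marks at most $q$. These data follow the model with density $q\rho$, and the marks carry no information about $\boxplus$. Let $\mathcal F_{q,\ell}$ be generated by the marked data $Y^q_{B_\ell}$. As $q\uparrow1$ and $\ell\to\infty$, these $\sigma$-fields increase to that of all the marked data.

Let $\xi$ be $\psi$ or $f(0)$, and let $\xi_x$ be its translate to $x$. If $B_\ell(x)\subset X$, the orthogonality of martingale increments gives
\[
\E\big(\E[\xi_x\mid Y_X]-\E[\xi_x\mid Y_X^q]\big)^2\le\E\big(\E[\xi\mid Y]-\E[\xi\mid\mathcal F_{q,\ell}]\big)^2 .
\]
The right side tends to zero. Fix $\ell$, and $q>1-\varepsilon$ with $q\rho$ regular, so that it is as small as required. The points with $B_\ell(x)\not\subset X$ form a vanishing fraction of $X$ as $L\to\infty$, and their errors have bounded second moments. The regular case at density $q\rho$, applied with a smaller $\varepsilon$, and the triangle inequality finish the proof. \qed

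\paragraph{Corollary~\ref{cor:stream}.}
Suppose that $B_R(v)\subset X$. Along the domains $X_j\supset X$, the differences $\E[\psi_v\mid Y_{X_j}]-\E[\psi_v\mid Y_X]$ form a martingale. Its second moments are at most $\E(\E[\psi_v\mid Y]-m_v)^2$, which is at most $\beta_\psi(R)$ by \eqref{eq:extend}. By Doob's inequality, the expected supremum of its absolute value is at most $2\sqrt{\beta_\psi(R)}$. The other points $v$ form a fraction at most $C/R$. Adding \eqref{eq:main} and using $\beta_\psi(R)\le1$ proves the claim. \qed

\end{document}
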